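\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{condition}[definition]{Condition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Distinguishing breaks from persistent stochastic variation in the jump behaviour of a time-continuous process}
\author{Claude}
\date{Autonomous unpublished manuscript}
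\maketitle

\begin{abstract}
We test for a break in the jump measure of a discretely observed It\^o semimartingale with bounded characteristics, when this measure is an unknown measurable function of an unobserved factor. The factor may be a diffusive Markov process, or belong to a Gaussian class containing fractional Brownian motions and stationary processes of arbitrary persistence. We construct a test whose level holds uniformly over all these models, given bounds on a few structural constants. Consider a horizon $T$, a mesh $O(\log^{-2}T)$, and a break away from the ends of the sample which moves a tail integral by at least $\delta$, in the same direction in every state. The test detects it if $\delta\ge C/\log T$, and the date is recovered within $(\log T)^Ce^{C/\delta}$. For a five-dimensional Brownian factor we prove that detection is impossible if $\delta\le c/\log T$, and that dating errors of order $\min(T,e^{c/\delta})$ are unavoidable. The same test attains the classical rate $T^{-1/2}$ if there is no factor and the mesh is $O(1/T)$.
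\end{abstract}

\noindent\textit{Keywords and Phrases:} Change points; L\'evy measure; long memory; minimax rates; stochastic jump intensity.

\smallskip
\noindent\textit{AMS Subject Classification:} 60G15, 60G51, 62C20, 62G10, 62M07.

\section{Introduction}

Whether the jump behaviour of a process is time-invariant is one of the first questions in the analysis of a long record of high-frequency data. \citet{BHVD} developed nonparametric tests for this hypothesis from a cumulative sum (CUSUM) process of empirical tail integrals. Their approach was extended to gradual changes by \citet{HVD} and to jumps of arbitrary size by \citet{HD}. In all three papers the jump measure is deterministic. In financial models, however, the intensity of the jumps is usually driven by persistent latent factors, such as the volatility. Time-invariance then means that the \emph{relation} between factor and jumps does not change. We ask whether this hypothesis can be tested when the relation and the degree of persistence are both unknown.

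Let $X$ be an It\^o semimartingale,
\begin{multline}\label{eq:X}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\bar\mu)(ds,dx)\\
+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx),
\end{multline}
where the jump measure $\mu$ has compensator $\bar\mu(ds,dx)=ds\,\nu_s(dx)$. We observe $X_{j\Delta_n}$ for $j=0,\dots,n$ and write $T=n\Delta_n$. The null hypothesis is
\begin{equation}\label{eq:null}
\nu_t(dx)=\nu(Y_t,dx),\qquad 0\le t\le T,
\end{equation}
for an unobserved process $Y$ and an unknown kernel $\nu$, which is merely measurable in its first argument. Under the alternative the kernel is replaced by another one at an unknown date.

CUSUM tests are not valid under \eqref{eq:null}. Suppose that $Y$ is a Brownian motion and that jumps arrive at rate $1+\ind_{\{Y_t>0\}}$. The CUSUM process of the intensity, divided by $T$, has the law of $A_\theta-\theta A_1$, where $A_\theta$ is the time a Brownian motion spends above zero up to time $\theta$. The usual statistic therefore diverges at rate $\sqrt T$, just as it does under a break. Confusion of this kind between breaks and persistence is well known in time series analysis; see \citet{DI}. Here the unknown kernel makes it worse, since a nonlinear function can turn a slow movement of the factor into a sudden change of level.

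We show that the problem can nevertheless be solved, and we determine its difficulty. The characteristics of $X$ are assumed to be bounded (Condition~\ref{cond:X}). The factor is built from diffusive Markov processes and from a class of Gaussian processes (Condition~\ref{cond:Y}), and need not be stationary, recurrent or mixing. We construct one test which is uniformly valid under \eqref{eq:null}. For breaks away from the ends of the sample we obtain the following results.
\begin{enumerate}
\item[(i)] Suppose that the break moves a tail integral by at least $\delta$, in the same direction for all states, and that $\Delta_n=O(\log^{-2}T)$. Then it is detected if $\delta\ge C/\log T$, and it can be dated within $(\log T)^Ce^{C/\delta}$.
\item[(ii)] If five Brownian factors are allowed, no test detects breaks of size $c/\log T$, and no estimator dates a break more accurately than the order $\min(T,e^{c/\delta})$. This is so even if $X$ and $Y$ are observed continuously.
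\item[(iii)] The logarithmic rate concerns the worst case only. The test also detects breaks which exceed a constant multiple of the actual CUSUM fluctuation of the intensity plus $T^{-1/2}+\Delta_n^{1/2}$.
\end{enumerate}

The test asks whether there is a date around which the jump counts look like a step function at almost every dyadic time scale. Its validity rests on a probabilistic theorem: with high probability no such date exists for $f(Y_t)$, and the bound is uniform over all bounded measurable functions $f$. This is a relative of the theorem of \citet{DEK} that Brownian motion has no points of increase. As in the proof of \citet{Peres}, we compare the probability of an event at a fixed date with a deterministic count over all dates. The rate $1/\log T$ is reached by comparing \emph{maxima} of local tail integrals, whose fluctuations telescope across scales.

The closest earlier work concerns level shifts in dependent time series. \citet{BHKS} test a weakly dependent series with a break against long memory. \citet{DRT} and \citet{Betken} test for a break when the noise is a fixed function of a stationary long-memory Gaussian sequence, and \citet{HLT} allow linear noise with or without a unit root. These methods use a limit theorem for the noise, and no single limit theorem is available under \eqref{eq:null}. \citet{BJV} separate jumps of the volatility from H\"older continuous variation. Continuity does not help in our problem: the kernels in our lower bound are smooth. Minimax results for a Poisson process with a constant baseline intensity are given by \citet{FGL}. We do not know of an earlier test which is uniformly valid over a null hypothesis such as \eqref{eq:null}.

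Section~\ref{sec:steps} contains the assumptions and the theorem on the absence of steps. The test and the estimator of the date are studied in Section~\ref{sec:test}, and Section~\ref{sec:lower} gives the lower bounds. The proofs are collected in the Appendix, Section~\ref{sec:proofs}.

\section{Local tail integrals and the absence of steps}\label{sec:steps}

Fix $\eps\in(0,1]$ and $\Gamma\ge1$, and let $U_t(z)=\nu_t([z,\infty))$ be the tail integral at time $t$. Negative jumps are allowed, and changes in them can be studied by passing to $-X$. Throughout, $\Delta_n\le1$ and $T\ge5$.

\begin{condition}\label{cond:X}
The process $X$ has the form \eqref{eq:X} with possibly random characteristics, and for all $t$:
\begin{enumerate}
\item[(a)] $|b_t|+\sigma_t^2+\int(1\wedge x^2)\,\nu_t(dx)\le\Gamma$;
\item[(b)] on $[\eps/2,\infty)$, the function $U_t$ is bounded by $\Gamma$ and Lipschitz with constant $\Gamma$.
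\end{enumerate}
\end{condition}

Fix also $d\in\N$, $H\in[1/2,1)$ and a function $\gamma:(0,\infty)\to(0,\infty)$. Recall that a function on $(0,\infty)$ is completely monotone if it is the Laplace transform of a measure on $[0,\infty)$.

\begin{condition}\label{cond:Y}
The adapted c\`adl\`ag process $(Y_t)_{t\ge0}$ has dimension at most $d$. It consists of independent components, each of which is of one of the following two types.
\begin{enumerate}
\item[(M)] A time-homogeneous Markov process in some $\R^{d'}$, with arbitrary initial law, which for $t\ge1$ has transition densities such that
\begin{gather*}
p_t(x,y)\le\Gamma t^{-d'/2},\qquad \int e^{|y-x|/(\Gamma\sqrt t)}p_t(x,y)\,dy\le2,\\
p_t(x,y)\ge\gamma(R)\,t^{-d'/2}\quad\text{whenever }|x-y|\le R\sqrt t .
\end{gather*}
\item[(G)] A real, centred, continuous Gaussian process which is stationary, or which starts at zero and has stationary increments. The variance $v(t)$ of an increment of length $t$ satisfies $v'(t)=t^{2H-1}\varphi(t)$, with $\varphi\ne0$ completely monotone.
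\end{enumerate}
\end{condition}

We call $(\eps,\Gamma,d,H,\gamma)$ the \emph{structural constants}. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on them. In particular, the whole model may change with $n$.

\begin{remark}
Type (M) includes uniformly elliptic diffusions in divergence form with bounded measurable coefficients, by the estimates of \citet{Aronson}. It also includes centred L\'evy processes with bounded jumps and a nondegenerate Brownian part. Type (G) includes fractional Brownian motion with any Hurst index in $(0,H]$. It also includes stationary Ornstein--Uhlenbeck processes with any speed of mean reversion, and long-memory processes with covariance $(1+|t|/a)^{-D}$, for all $a,D>0$. Correlated factors are obtained by absorbing a linear map into the kernel. No independence between $Y$ and $(b,\sigma,W,\mu)$ is assumed. \qed
\end{remark}

For $K\in\N$, divide $(0,T]$ into the $2^K$ windows $I_i=((i-1)r,ir]$ of length $r=T2^{-K}$. With $\Delta_j^nX=X_{j\Delta_n}-X_{(j-1)\Delta_n}$, the local empirical tail integrals and their targets are
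\[
\hat U_i(z)=\frac1r\sum_{j:\,j\Delta_n\in I_i}\ind_{\{\Delta_j^nX\ge z\}},\qquad u_i(z)=\frac1r\int_{I_i}U_t(z)\,dt .
\]
Our procedures have one tuning parameter $m\in\N$. Put
\[
\bar K=\Big\lfloor\log_2\frac{T}{\log^4T}\Big\rfloor,\qquad a_K=\frac K{\sqrt r}+m\sqrt{\Delta_n},\qquad
\mathcal Z_K=\Big\{\eps+\frac j{K^2}:0\le j<K^3\Big\}.
\]

\begin{lemma}\label{lem:noise}
Suppose that Condition~\ref{cond:X} holds. If $m$ exceeds a constant depending only on $\eps$ and $\Gamma$, then for $1\le K\le\bar K$ the event
\[
\Omega_K=\Big\{\max_{i\le2^K}\max_{z\in\mathcal Z_K}|\hat U_i(z)-u_i(z)|\le a_K/4\Big\}
\]
has probability at least $1-Ce^{-cK^2}$.
\end{lemma}

We now define what it means for a sequence $(u_i)$ to look like a step. The \emph{blocks of scale} $k\ge0$ are the sets $\{(i-1)2^k+1,\dots,i2^k\}$, $i\in\N$. For a position $p\in\N$, let $B_k^0(p)$ be the block of scale $k$ which contains $p$, and let $B_k^j(p)=B_k^0(p)+j2^k$. We call $j$ the \emph{offset}. Write $M(B)=\max_{i\in B}u_i$ and $M_k^j=M(B_k^j(p))$, and set
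\begin{equation}\label{eq:gap}
\gap_k(p)=\min_{ij<0}|M_k^i-M_k^j|,\qquad \spr_k(p)=\max_{ij>0}|M_k^i-M_k^j|,
\end{equation}
where $|i|,|j|\le25$. The gap is the smallest difference between the two sides of $p$, and the spread is the largest difference within one side. We say that scale $k$ is \emph{sharp} at $p$ if $B_k^{-26}(p)\subset\N$ and $\gap_k(p)>\spr_k(p)$.

The next theorem is the basis of all our upper bounds. Its constants do not depend on $f$ in any way.

\begin{theorem}\label{thm:steps}
Suppose that Condition~\ref{cond:Y} holds. There is a number $m_*$, depending only on the structural constants, with the following property. Let $f$ be bounded and measurable, let $r\ge1$, and put
\begin{equation}\label{eq:u}
u_i=\frac1r\int_{(i-1)r}^{ir}f(Y_t)\,dt,\qquad i\in\N .
\end{equation}
Then, for every $L\in\N$ and every set $P$ of at most $2^L$ consecutive positive integers,
\[
\Prob\big(\text{at some $p\in P$, all but at most $L/m_*$ of the scales $0,\dots,L-1$ are sharp}\big)\le Ce^{-cL}.
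\]
\end{theorem}

\section{The testing procedure}\label{sec:test}

\subsection{Hypotheses}

Both hypotheses include Conditions~\ref{cond:X} and~\ref{cond:Y}. Let $\nu_1,\nu_2$ be kernels whose tail integrals $U^{(a)}(y,z)=\nu_a(y,[z,\infty))$ satisfy Condition~\ref{cond:X}(b) for every $y$, and fix $\theta_*\in(0,1/4]$.
\begin{enumerate}
\item[$\mathbf H_0$:] $\nu_t=\nu_1(Y_t,\cdot)$ for almost all $t\le T$.
\item[$\mathbf H_1$:] There is a deterministic date $\tau\in[\theta_*T,(1-\theta_*)T]$ such that $\nu_t=\nu_1(Y_t,\cdot)$ for almost all $t\le\tau$ and $\nu_t=\nu_2(Y_t,\cdot)$ for almost all $t\in(\tau,T]$.
\end{enumerate}
The \emph{size} of the break is $\delta=\max_{\eps\le z\le1/\eps}\delta(z)$, where
\[
\delta(z)=\max\Big\{\inf_y\big(U^{(2)}-U^{(1)}\big)(y,z),\ \inf_y\big(U^{(1)}-U^{(2)}\big)(y,z)\Big\}.
\]
Thus $\delta>0$ if some tail integral is raised, or lowered, uniformly in the state. Examples are the addition of a new jump component and the rescaling of an intensity which is bounded away from zero. Some requirement across states is needed, because a change in states that $Y$ does not visit leaves no trace. For kernels which do not depend on $y$, $\delta$ is the uniform distance between the two tail integrals on $[\eps,1/\eps]$.

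\subsection{The test and its properties}

Given $K$ and $z$, compute \eqref{eq:gap} from the sequence $(\hat U_i(z))_{i\le2^K}$. We call a scale $k\in\{0,\dots,K-1\}$ \emph{clean} at $p$ if $B_k^{\pm26}(p)\subset\{1,\dots,2^K\}$ and
\[
\gap_k(p)>\spr_k(p)+a_K .
\]

\medskip\noindent\textbf{Step test.} Reject $\mathbf H_0$ if there are $K\in\{m^2,\dots,\bar K\}$, $z\in\mathcal Z_K$ and $p\le2^K$ such that all but at most $K/m$ scales are clean at $p$.

\begin{theorem}\label{thm:level}
If $m$ exceeds a constant depending only on the structural constants, then for every model in $\mathbf H_0$ the step test rejects with probability at most $Ce^{-cm^2}$.
\end{theorem}

Any prescribed level is therefore kept, for all $n$, by a fixed large $m$. The next result gives the power in the worst case.

\begin{theorem}\label{thm:power}
Let $\eta\in(0,1)$. There is a constant $C_1$, depending only on $\eta$, $\theta_*$ and the structural constants, such that the following holds if $m\ge C_1$ and $\bar K\ge m^2$. For every model in $\mathbf H_1$ with
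\begin{equation}\label{eq:delta}
\delta\ge C_1m\Big(\frac1{\log T}+\sqrt{\Delta_n}\Big),
\end{equation}
the step test rejects with probability at least $1-\eta$.
\end{theorem}

Much smaller breaks are found when the intensity is less persistent. To state this, define for $a=1,2$ the time averages and the CUSUM fluctuations
\[
\bar U_a(z)=\frac1T\int_0^TU^{(a)}(Y_t,z)\,dt,\qquad
R_a(z)=\sup_{s\le T}\Big|\frac1T\int_0^s\big\{U^{(a)}(Y_t,z)-\bar U_a(z)\big\}\,dt\Big| .
\]

\begin{theorem}\label{thm:adapt}
Let $m$ exceed a constant depending only on $\theta_*,\eps$ and $\Gamma$, and let $\bar K\ge m^2$. Under $\mathbf H_1$, outside an event of probability at most $Ce^{-cm^4}$, the step test rejects whenever some $z\in\mathcal Z_{m^2}$ satisfies
\[
|\bar U_2(z)-\bar U_1(z)|>2^{m^2+3}\big\{R_1(z)+R_2(z)+T^{-1/2}+\Delta_n^{1/2}\big\}.
\]
\end{theorem}

No sign condition on the break is needed here. If $R_a(z)=O_\Prob(\rho_n)$ and $m$ is fixed, the test attains the rate $\rho_n+T^{-1/2}+\Delta_n^{1/2}$ at the levels $z\in\mathcal Z_{m^2}$ without knowing $\rho_n$. For deterministic L\'evy measures $R_a=0$, and we recover the rate $T^{-1/2}$ provided that $n\Delta_n^2=O(1)$. This sampling condition is stronger than the condition $n\Delta_n^3\to0$ which \citet{BHVD} use for deterministic characteristics.

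\begin{remark}
(i) The structural constants $\Gamma,d,H,\gamma$ need not be known. Suppose only that $T\to\infty$ and $\Delta_n\to0$, and let $m=m_n\to\infty$ with $m_n^2\le\bar K$ and $m_n^2\Delta_n\to0$. By Theorems~\ref{thm:level} and~\ref{thm:power}, the size of the test tends to zero and its power against breaks of any fixed size $\delta>0$ tends to one, whatever these constants are.

(ii) Our results concern testability and rates. The test is conservative, the constants have not been optimised, and the horizons required by the proofs are very long. We make no claim about performance at realistic sample sizes. \qed
\end{remark}

\subsection{Locating the change point}

Take $K=\bar K$. Let $(\hat p,\hat z)$ maximise the number of clean scales over $p\le2^K$ and $z\in\mathcal Z_K$, with ties broken by a fixed rule, and put $\hat\tau=\hat p\,T2^{-K}$.

\begin{theorem}\label{thm:date}
Under the assumptions of Theorem~\ref{thm:power}, including \eqref{eq:delta}, there is a constant $C_2$ with the same dependencies as $C_1$ such that
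\[
\Prob\big(|\hat\tau-\tau|\le(\log T)^{C_2}e^{C_2/\delta}\big)\ge1-\eta .
\]
\end{theorem}

For a break of fixed size, the fraction $\tau/T$ is thus estimated at the classical rate $1/T$, up to a power of $\log T$.

\section{Lower bounds}\label{sec:lower}

Consider the following submodel. The factor $Y$ is a standard Brownian motion in $\R^5$. Given $Y$, the process $X$ has independent jumps, uniformly distributed on $[1,2]$, which arrive as a Poisson process with intensity
\begin{equation}\label{eq:sub}
\lambda(Y_t)+\delta\ind_{\{t>\tau\}},\qquad \tau\in[T/4,3T/4],
\end{equation}
and it is constant between jumps. Here $0\le\delta\le1$, and $\lambda:\R^5\to[1,3]$ is infinitely differentiable. This model satisfies our conditions if $d\ge5$ and $\Gamma\ge4$, and its break has size $\delta$. Denote the law of $(X_t,Y_t)_{t\le T}$ by $\Prob_{\lambda,\delta,\tau}$, and by $\Prob_\lambda$ if $\delta=0$.

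\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there are $c_0,\delta_0,T_0>0$ such that the following holds for $T\ge T_0$, for all tests $\phi$ and all estimators $\tilde\tau$ based on $(X_t,Y_t)_{t\le T}$.
\begin{enumerate}
\item[(a)] If $0<\delta\le c_0/\log T$, then
\[
\sup_\lambda\Exp_\lambda\phi+\sup_{\lambda,\tau}\Exp_{\lambda,\delta,\tau}(1-\phi)\ge1-\eta .
\]
\item[(b)] If $0<\delta\le\delta_0$, then
\[
\sup_{\lambda,\tau}\Prob_{\lambda,\delta,\tau}\Big(|\tilde\tau-\tau|\ge\tfrac18\min\big(T,e^{c_0/\delta}\big)\Big)\ge\tfrac12-\eta .
\]
\end{enumerate}
The suprema may be restricted to functions $\lambda$ whose derivatives of each order are bounded by universal constants.
\end{theorem}

Hence, for $d\ge5$, $\Gamma\ge4$ and $\Delta_n=O(\log^{-2}T)$, the minimax separation rate between $\mathbf H_0$ and $\mathbf H_1$ is exactly $1/\log T$. If moreover $1/\log T\ll\delta\le1/\log\log T$, the logarithm of the minimax dating error has exact order $1/\delta$. We do not determine the optimal rates when the factor is known to have dimension less than five.

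\begin{remark}
The two main restrictions in Condition~\ref{cond:Y}, namely $H<1$ and diffusive scaling, cannot be dropped. Let $Y_t=t\xi$ with $\xi$ standard normal, which corresponds to $H=1$, and let $\lambda(y)=1+\ind_{\{y>T\}}$. Alternatively, let $Y$ be a symmetric $\alpha$-stable L\'evy process with $\alpha<2$, and let $\lambda(y)=1+\ind_{\{y>T^{1/\alpha}\}}$. In both cases $Y$ crosses the threshold exactly once before $T$, and does so in $[T/4,3T/4]$, with a probability $\pi_0>0$ which by scaling does not depend on $T$. Given such a path, $X$ has deterministic characteristics with a break of size one. A test whose power against these breaks tends to one uniformly therefore has asymptotic size at least $\pi_0$. \qed
\end{remark}

\section{Appendix}\label{sec:proofs}

We write $\|\cdot\|_{TV}$ for the total variation distance, normalised to be at most one. The auxiliary Lemmas~\ref{lem:rep}--\ref{lem:osc}, which concern only the factor, are proved in Section~\ref{sec:aux}.

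\subsection{Proof of Lemma \ref{lem:noise}}

We use the exponential inequality for martingales (\citealp{Freedman}; \citealp[Appendix~B]{SW}). If a martingale $N$ starts at zero, has jumps bounded by $a$ and has predictable variation at most $V$, then
\begin{equation}\label{eq:mart}
\Prob\big(\sup|N|\ge x\big)\le2\min\Big\{\Big(\frac{eV}{ax}\Big)^{x/a},\ \exp\Big(-\frac{x^2}{2(V+ax)}\Big)\Big\}.
\end{equation}
Write $\Delta=\Delta_n$, fix $z\ge\eps$, and put $D_j=\ind_{\{\Delta_j^nX\ge z\}}-\int_{(j-1)\Delta}^{j\Delta}U_t(z)\,dt$. We first show that
\begin{equation}\label{eq:bias}
\big|\Exp[D_j\mid\mathcal F_{(j-1)\Delta}]\big|\le C\Delta^{3/2}.
\end{equation}
We may assume that $\Delta$ is small and $j=1$, and we argue conditionally on $\mathcal F_0$. Let $J$ be the number of jumps of size at least $z$ in $(0,\Delta]$. Since $\Exp J=\Exp\int_0^\Delta U_t(z)\,dt$, it suffices to bound $\Exp|\ind_{\{\Delta_1^nX\ge z\}}-J|$.

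Let $J^*$ count the jumps of modulus greater than $\eps/8$, and let $X'$ be $X-X_0$ with these jumps removed. Their intensity is bounded, so $\Exp J^*(J^*-1)\le C\Delta^2$. The process $X'$ has a bounded drift and a martingale part with jumps at most $\eps/8$. By \eqref{eq:mart} with $x=\eps/4$, we get $\Prob(|X'_\Delta|>\eps/2)\le C\Delta^2$. The events $\{J^*\ge2\}$ and $\{|X'_\Delta|>\eps/2\}$ therefore contribute $O(\Delta^2)$.

Outside these events, the indicator differs from $J$ only if there is a jump, of size $x$ at time $s$ say, with $|x-z|\le|X'_\Delta|\le\eps/2$. Then $|x-z|\le2|X'_{s-}|$ or $|x-z|\le2|X'_\Delta-X'_s|$. On $[\eps/2,\infty)$ the measure $\nu_s$ has a density bounded by $\Gamma$. By compensation, and by Chebyshev's inequality conditionally on the past at each jump time, the expected number of such jumps is at most
\[
C\int_0^\Delta\Exp|X'_{s-}|\,ds+C\Delta\int\Big(1\wedge\frac{\Delta}{(x-z)^2}\Big)dx\le C\Delta^{3/2}.
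\]
This proves \eqref{eq:bias}. It also gives $\Exp[D_j^2\mid\mathcal F_{(j-1)\Delta}]\le C\Delta$.

A window contains at most $2r/\Delta$ sampling times, and $K\le\log^2T\le\sqrt r$. By \eqref{eq:mart}, the sum of the conditionally centred $D_j$ over a window exceeds $K\sqrt r/4$ in modulus with probability at most $2e^{-cK^2}$. The conditional means and the rounding at the ends of the window contribute at most $C\sqrt\Delta+2\Gamma\Delta/r\le m\sqrt\Delta/4$ to $|\hat U_i(z)-u_i(z)|$. A union bound over the $2^KK^3$ pairs $(i,z)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:steps}}\label{sec:pfsteps}

Let $m_*\ge10$, and fix a set $D\subset\{0,\dots,L-1\}$ with $|D|\le L/m_*$. Write $D^c$ for its complement in $\{0,\dots,L-1\}$. Let $F_p$ be the event that all scales in $D^c$ are sharp at $p$. We only consider positions with $B_k^{-26}(p)\subset\N$ for all $k\in D^c$, since otherwise $F_p$ is empty. We will construct events $F_p'\supset F_p$ such that few of them can occur simultaneously, while $F_p$ is exponentially less likely than $F_p'$.

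\smallskip\noindent\textit{Step 1: zones and free blocks.}
Let $S$ be the set of multiples of five in $D^c$, so that $|S|\ge L/10$. For $k\in S$ define the two \emph{zones}
\begin{equation}\label{eq:zones}
Z_k^\pm=B_k^{\pm24}(p)\cup B_k^{\pm25}(p)\cup B_k^{\pm26}(p).
\end{equation}
The zones of scale $k$ lie at distance less than $27\cdot2^k<2^{k+5}$ from $p$, so all zones are disjoint. Call a block \emph{free for $p$} if it meets no zone.

For any scale $k$, at most three of the blocks with offsets $1,\dots,23$ are not free. Indeed, these blocks meet no zone of scale $k'\ge k$. The right zone of the largest scale $k'<k$ in $S$ consists of three consecutive blocks of scale $k'$, and hence meets at most two blocks of scale $k$. All remaining zones lie at distance less than $27\cdot2^{k-6}$ from $p$, so among positive offsets they can only meet offset $1$. The same holds on the left.

Let $F_p'$ be the event that
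\begin{equation}\label{eq:weak}
|M(B)-M(B')|<|M(B)-M(B'')|
\end{equation}
for all $k\in D^c$ and all free blocks $B,B',B''$ among the $B_k^j(p)$ with $1\le|j|\le23$, such that $B$ and $B'$ lie on one side of $p$ and $B''$ lies on the other. Clearly $F_p\subset F_p'$.

\smallskip\noindent\textit{Step 2: a deterministic count.}
We claim that
\begin{equation}\label{eq:count}
\sum_{p\in P}\ind_{F_p'}\le8\cdot2^{|D|}.
\end{equation}
Suppose that $F_p'$ and $F_{p'}'$ both occur and that $8\cdot2^k\le p'-p\le16\cdot2^k$ for some $k\in D^c$. The block of scale $k$ containing $p'$ has an offset $o\in\{8,\dots,16\}$ relative to $p$. Consider the three groups of seven blocks whose offsets relative to $p$ are
\[
\{-7,\dots,-1\},\qquad\{1,\dots,7\},\qquad\{o+1,\dots,o+7\}.
\]
They lie to the left of $p$, between $p$ and $p'$, and to the right of $p'$, respectively. Their offsets relative to either point have modulus at most $23$. By Step~1 each group contains a block which is free for both points. Call these blocks $B_1,B_2,B_3$. Then \eqref{eq:weak} at $p$ gives $|M(B_2)-M(B_3)|<|M(B_2)-M(B_1)|$, and \eqref{eq:weak} at $p'$ gives the opposite inequality. So no such pair $p,p'$ exists.

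Let $n_k$ be the largest number of $p\in P$ for which $F_p'$ occurs among $8\cdot2^k$ consecutive integers. Then $n_0\le8$ and $n_{k+1}\le2n_k$. If $k\in D^c$, such points among $16\cdot2^k$ consecutive integers have mutual distances less than $8\cdot2^k$, so $n_{k+1}\le n_k$. Hence $n_L\le8\cdot2^{|D|}$, which proves \eqref{eq:count}.

\smallskip\noindent\textit{Step 3: comparison at a fixed position.}
The probabilities of $F_p$ and $F_p'$ depend only on the law of $Y$. We may therefore use the realisation of $Y$, the $\sigma$-field $\mathcal G$, the events $E_k$ and the constant $c_*$ from Lemma~\ref{lem:exch}, applied with $A=30$. The maxima over free blocks are $\mathcal G$-measurable, and so is $F_p'$.

For $k\in S$ choose free blocks $B^-$ and $B^+$ of scale $k$, with offsets in $[-23,-1]$ and $[1,23]$, and put
\[
\mathcal H_k=\{x\in\R:|x-M(B^-)|<|x-M(B^+)|\}.
\]
On $F_p$ we have $M_k^{-25}\in\mathcal H_k$ and $M_k^{25}\notin\mathcal H_k$. These two maxima are the same functional of the path of $Y$ on $B_k^{-25}(p)$ and on $B_k^{25}(p)$, respectively. Let $\pi_\pm=\Prob(M_k^{\pm25}\in\mathcal H_k\mid\mathcal G)$. On $E_k$ we have $\pi_--\pi_+\le1-c_*$, and hence
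\[
\pi_-(1-\pi_+)\le\Big(\frac{\pi_-+1-\pi_+}2\Big)^2\le1-\frac{c_*}2 .
\]
At least half of the events $E_k$ occur, except with probability at most $2^{|S|}e^{-15|S|}\le4^{-L}$. Conditional independence now gives
\[
\Prob(F_p)\le(1-c_*/2)^{L/20}\,\Prob(F_p')+4^{-L}.
\]

We sum over $p\in P$ and use \eqref{eq:count}. There are at most $(em_*)^{L/m_*}$ choices of $D$, so the probability in the theorem is at most
\[
(em_*)^{L/m_*}\big\{8\cdot2^{L/m_*}(1-c_*/2)^{L/20}+2^{-L}\big\}.
\]
Since $c_*$ does not depend on $m_*$, the assertion follows by taking $m_*$ large. \qed

\subsection{Proof of Theorem \ref{thm:level}}

On $\Omega_K$, passing from $(\hat U_i(z))$ to $(u_i(z))$ changes each gap and each spread by at most $a_K/2$. So if $B_k^{\pm26}(p)\subset\{1,\dots,2^K\}$, and gap and spread are computed from $(u_i(z))$, then on $\Omega_K$
\begin{equation}\label{eq:sandwich}
\gap_k(p)>\spr_k(p)+2a_K\ \Longrightarrow\ \text{$k$ is clean at $p$}\ \Longrightarrow\ \text{$k$ is sharp at $p$}.
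\end{equation}
Under $\mathbf H_0$ the sequence $(u_i(z))$ has the form \eqref{eq:u} with $f=U^{(1)}(\cdot,z)$. For $m\ge m_*$ large enough, Theorem~\ref{thm:steps} with $L=K$ and Lemma~\ref{lem:noise} bound the rejection probability by
\[
\sum_{K\ge m^2}\big(CK^3e^{-cK}+Ce^{-cK^2}\big),
\]
which is at most $Ce^{-cm^2}$ after a change of constants. \qed

\subsection{Proof of Theorems \ref{thm:power} and \ref{thm:adapt}}

Given $K$, let $p$ be the index of the window which contains $\tau$. Call $k$ \emph{admissible} if $108\cdot2^k\le\theta_*2^K$. Then $B_k^{\pm26}(p)\subset\{1,\dots,2^K\}$ and $104\cdot2^k\le p$. At most $k_*=\lceil\log_2(108/\theta_*)\rceil$ scales are not admissible, and we take $m\ge2k_*$. Let $u^{(a)}$ be the sequence \eqref{eq:u} for $f=U^{(a)}(\cdot,z)$. Then $u_i(z)=u_i^{(1)}$ for $i<p$ and $u_i(z)=u_i^{(2)}$ for $i>p$.

\smallskip\noindent\textit{Proof of Theorem~\ref{thm:power}.}
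Take $K=\bar K$. Since $K\ge m^2\ge C_1^2$, a large $C_1$ forces $T$ to be large. In particular $K\ge\max(\log T,1/\eps)$, and
\[
a_K\le\frac2{\log T}+m\sqrt{\Delta_n}\le\frac\delta8 .
\]
The function $\delta(\cdot)$ is Lipschitz with constant $2\Gamma$, and $2\Gamma/K^2\le\delta/2$. Hence some $z\in\mathcal Z_K$ has $\delta(z)\ge\delta/2$. For this $z$, the maxima of $u^{(1)}$ and $u^{(2)}$ over any one block differ by at least $\delta/2$.

Let $\omega_k$ be the sum of the two oscillations defined in Lemma~\ref{lem:osc} for $u^{(1)}$ and $u^{(2)}$. For admissible $k$, the sequence $(u_i(z))$ satisfies $\gap_k(p)\ge\delta/2-\omega_k$ and $\spr_k(p)\le\omega_k$. By \eqref{eq:sandwich}, on $\Omega_K$ every admissible scale with $\omega_k<\delta/8$ is clean.

By Lemmas~\ref{lem:noise} and~\ref{lem:osc}, there is an event $\Omega^*\subset\Omega_K$ of probability at least $1-\eta/2$ on which the sum of the $\omega_k$ over admissible scales is at most a constant $C_\eta$. On $\Omega^*$, the number of scales which are not clean at $p$ is at most
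\begin{equation}\label{eq:D0}
D_0=k_*+8C_\eta/\delta .
\end{equation}
We have $k_*\le m/2\le K/(2m)$. By \eqref{eq:delta}, also $8C_\eta/\delta\le K/(2m)$ if $C_1\ge16C_\eta$. So the test rejects on $\Omega^*$. \qed

\smallskip\noindent\textit{Proof of Theorem~\ref{thm:adapt}.}
Take $K=m^2$. For all $i\le2^K$ we have $|u_i^{(a)}-\bar U_a(z)|\le2^{K+1}R_a(z)$. Hence, for admissible $k$,
\[
\gap_k(p)-\spr_k(p)\ge|\bar U_2(z)-\bar U_1(z)|-6\cdot2^K\{R_1(z)+R_2(z)\}.
\]
Moreover $2a_K\le2^{K+3}(T^{-1/2}+\Delta_n^{1/2})$. By \eqref{eq:sandwich}, on $\Omega_K$ the stated inequality makes all admissible scales clean. Since $k_*\le K/m$, the test rejects. Lemma~\ref{lem:noise} bounds the probability of $\Omega_K^c$. \qed

\subsection{Proof of Theorem \ref{thm:date}}

We keep the notation of the proof of Theorem~\ref{thm:power}. On $\Omega^*$, at most $D_0$ scales are not clean at $(\hat p,\hat z)$. Put $L_0=\lceil m_*D_0+C'\log K\rceil$, with $C'$ chosen below.

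Suppose that $2^{L+5}\le|\hat p-p|<2^{L+6}$ for some $L\ge L_0$. Then $L<K$, and all blocks used at $\hat p$ for the scales $0,\dots,L-1$ lie on one side of $p$. On these blocks $(u_i(\hat z))$ coincides with the sequence \eqref{eq:u} for $f=U^{(a)}(\cdot,\hat z)$, where $a$ is determined by the side. By \eqref{eq:sandwich}, all but at most $D_0\le L/m_*$ of these scales are sharp at $\hat p$ for that sequence.

The possible values of $\hat p$ are covered by $64$ sets of at most $2^L$ consecutive positive integers. By Theorem~\ref{thm:steps},
\[
\Prob\big(\Omega^*\cap\{|\hat p-p|\ge2^{L_0+5}\}\big)\le\sum_{L\ge L_0}64K^3Ce^{-cL}\le\eta/2
\]
if $C'$ is large. So $|\hat\tau-\tau|\le2^{L_0+6}r$ with probability at least $1-\eta$. The assertion follows from \eqref{eq:D0}, because $r\le2\log^4T$, $K\le2\log T$ and $\delta\le\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof $C$ denotes universal constants. Let $J\subset[0,T]$ be an interval of length $\ell\ge4$, and let $J'\subset J$ be an interval of length at least $\ell/4$. Let $K$ be the smallest integer with $4^K\ge\ell$, and assume $\delta\le1/2$. We extend $Y$ to a two-sided Brownian motion. The idea is that past and future of $Y$ can be separated by about $K$ dyadic cubes, so that the break can be absorbed into a random function $\lambda$.

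\smallskip\noindent\textit{Step 1: the prior.}
Consider the half-open dyadic cubes $Q\subset\R^5$ of side $2^k$, with levels $0\le k\le K$. Let the $\xi_Q$ be independent standard normal variables and let $\tau$ be uniform on $J'$, with $\xi$, $\tau$ and $Y$ independent. Put
\[
s_\xi=\frac1{10K}\sum_Q\xi_Q\ind_Q .
\]
On each cube $Q$ of level $K$, let $\tilde s_\xi=s_\xi$ if $\sup_Q|s_\xi|\le1$, and $\tilde s_\xi=0$ otherwise. Fix a smooth probability density $\rho$ supported in the unit ball and set $\lambda_\xi=2+\rho*\tilde s_\xi$. This function takes values in $[1,3]$, and its derivatives are bounded by universal constants. A union bound over unit cubes gives, for $Q$ of level $K$,
\begin{equation}\label{eq:sup}
\Prob\big(\sup_Q|s_\xi|>1/2\big)\le2^{5K+1}\exp\Big(-\frac{25K^2}{2(K+1)}\Big)\le2e^{-2K}.
\end{equation}

\smallskip\noindent\textit{Step 2: near intersections.}
For integers $i<j$ let $\zeta_j=\sup_{t\in[j,j+1]}|Y_t-Y_j|$, and let $\chi_{ij}$ be the indicator of the event $\dist(Y[i,i+1],Y[j,j+1])\le5$. On this event $|Y_j-Y_{i+1}|\le5+2\zeta_i+\zeta_j$. For $j\ge i+2$ the variable $Y_j-Y_{i+1}$ is independent of $(\zeta_i,\zeta_j)$ and has a density bounded by $C(j-i)^{-5/2}$. Therefore
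\begin{equation}\label{eq:near}
\Exp\big[(1+\zeta_j)^5\chi_{ij}\big]\le C(j-i)^{-5/2}\qquad\text{for all }i<j.
\end{equation}
It follows that $V=\sum_{i<0\le j}(1+\zeta_j)^5\chi_{ij}$ has finite mean. Summing \eqref{eq:near} and scaling also gives, for $s<t$ and $x>0$,
\begin{equation}\label{eq:far}
\Prob\big(\dist(Y(-\infty,s],Y[t,\infty))<5x\big)\le Cx(t-s)^{-1/2}.
\end{equation}

Let $V_k$ be the functional $V$ of the Brownian motion $t\mapsto2^{-k}(Y_{\tau+4^kt}-Y_\tau)$. The sequence $(V_k)_{k\in\mathbb Z}$ is stationary. Let $\mathcal T$ be the set of cubes of level $K$ which meet the closed $1$-neighbourhood of $Y(J)$, and let $O$ be their union. Since $4^K\ge\ell$, we have $\Exp|\mathcal T|\le C$. Given $A\ge1$, call $\tau$ \emph{good} if
\[
|\mathcal T|\le A,\qquad V_0\le A,\qquad \sum_{i=0}^jV_{K-i}\le A(j+1)\quad\text{for all }j\ge0 .
\]
By Markov's inequality and the maximal ergodic inequality, $\tau$ is good with probability at least $1-C/A$.

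\smallskip\noindent\textit{Step 3: separating past and future.}
Let $N^-$ and $N^+$ be the closed $1$-neighbourhoods of $Y[0,\tau]$ and $Y[\tau,T]$. Let $\mathcal C_\tau$ consist of the maximal cubes among those which are contained in $O$, meet $N^+$ and do not meet $N^-$. These cubes are disjoint. If one of them has level less than $K$, its parent meets both $N^-$ and $N^+$. Since $\sqrt5+2<5$, at most $CV_k$ cubes of level $k$ meet both sets. For good $\tau$ we conclude that
\begin{equation}\label{eq:cubes}
\#\{Q\in\mathcal C_\tau:\text{$Q$ has level at least }K-j\}\le CA(j+1),\qquad 0\le j\le K.
\end{equation}

Put $g_\tau=\sum_{Q\in\mathcal C_\tau}\ind_Q$, so that $0\le g_\tau\le\ind_O$. For $0\le t\le\tau$ we have $\rho*g_\tau(Y_t)=0$. If $\tau<t\le T$ and $\dist(Y_t,Y[0,\tau])>5$, then no unit cube which meets the unit ball around $Y_t$ meets $N^-$, and so $\rho*g_\tau(Y_t)=\rho*\ind_O(Y_t)$. Finally, $\rho*\ind_O(Y_t)=1$ for $t\in J$. Define
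\[
\beta_t=\ind_{\{t>\sup J\}}\{1-\rho*\ind_O(Y_t)\},
\]
which depends neither on $\tau$ nor on $J'$. We have shown that
\begin{equation}\label{eq:resid}
\int_0^T\big\{\ind_{\{t>\tau\}}-\rho*g_\tau(Y_t)-\beta_t\big\}^2dt\le V_0 .
\end{equation}

\smallskip\noindent\textit{Step 4: comparison of the mixtures.}
Let $e_\tau=(\ind_{\{Q\in\mathcal C_\tau\}})_Q$ if $\tau$ is good and $e_\tau=0$ otherwise, and put $h=10K\delta$. Let $P_1$, $P_2$ and $P_0$ be the laws of $(X_t,Y_t)_{t\le T}$ when, given $(Y,\xi,\tau)$, the jump intensity is, respectively,
\[
\lambda_\xi(Y_t)+\delta\ind_{\{t>\tau\}},\qquad \lambda_{\xi+he_\tau}(Y_t)+\delta\beta_t,\qquad \lambda_\xi(Y_t)+\delta\beta_t .
\]
If $\tau$ is good and $|s_\xi|\le1/2$ on $O$, then $\lambda_{\xi+he_\tau}=\lambda_\xi+\delta\rho*g_\tau$. By the Hellinger bound, the total variation distance between two Poisson processes with intensities at least one is at most the $L^2$-distance of the intensities. Hence \eqref{eq:sup} and \eqref{eq:resid} give
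\[
\|P_1-P_2\|_{TV}\le C/A+2Ae^{-2K}+\delta\sqrt A .
\]

The laws $P_2$ and $P_0$ arise by applying the same Markov kernel to $(Y,\xi+he_\tau)$ and to $(Y,\xi)$. Let $\tau'$ be an independent copy of $\tau$. The $\chi^2$-divergence of a mixture of Gaussian shifts, computed given $Y$, yields
\[
4\|P_2-P_0\|_{TV}^2\le\Exp\exp\big(h^2\langle e_\tau,e_{\tau'}\rangle\big)-1 .
\]
Let $j^*$ be the smallest $j\ge0$ such that all cubes in $\mathcal C_\tau\cap\mathcal C_{\tau'}$ have level at least $K-j$. By \eqref{eq:cubes}, $\langle e_\tau,e_{\tau'}\rangle\le CA(j^*+1)$. If $j^*\ge j\ge1$, then some common cube has a parent of side at most $2^{K-j+1}$. This parent meets the $1$-neighbourhoods of both $Y[0,\tau\wedge\tau']$ and $Y[\tau\vee\tau',T]$. By \eqref{eq:far},
\[
\Prob(j^*\ge j)\le C2^{K-j}\,\Exp|\tau-\tau'|^{-1/2}\le C2^{-j}.
\]
So $\|P_2-P_0\|_{TV}\le C\sqrt A\,h$ whenever $Ah^2$ is below a universal constant. Note that $h\le C\delta\log\ell$. Choosing first $A$ large, we find $\ell_0$ and $c_0$, depending only on $\eta$, such that
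\begin{equation}\label{eq:TV}
\|P_1-P_0\|_{TV}\le\eta\qquad\text{if $\ell\ge\ell_0$ and $\delta\log\ell\le c_0$.}
\end{equation}

\smallskip\noindent\textit{Step 5: conclusion.}
For (a), take $J=[0,T]$ and $J'=[T/4,3T/4]$. Then $\beta=0$ on $[0,T]$, so $P_0$ is a mixture of null models, while $P_1$ is a mixture of alternatives. The claim follows from \eqref{eq:TV}.

For (b), take $\ell=\frac12\min(T,e^{c_0/\delta})$, which is at least $\ell_0$ for suitable $T_0$ and $\delta_0$, and $J=[T/4,T/4+\ell]$. Let $J'$ be the first or the last quarter of $J$. Since $P_0$ does not depend on $J'$, the two resulting mixtures $P_1$ are at distance at most $2\eta$. An estimate with error less than $\ell/4$ identifies the quarter. Its two error probabilities therefore add up to at least $1-2\eta$. \qed

\subsection{Additional auxiliary results}\label{sec:aux}

The first lemma decomposes a process of type (G) into parts with finite range of dependence, in the spirit of the decompositions of Gaussian fields by \citet{BGM}. Let
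\[
\kappa(t)=\int_{|t|}^\infty x(1-x)_+^2\,dx=\tfrac1{12}(1-|t|)_+^3(1+3|t|).
\]
This function is positive definite \citep{Wendland}. It is nonnegative, it is supported in $[-1,1]$, and its fourth derivative is a finite measure. Its Fourier transform therefore satisfies
\begin{equation}\label{eq:kappa}
c\,\ind_{\{|\xi|\le1\}}\le\hat\kappa(\xi)\le C(1+|\xi|)^{-4}.
\end{equation}
By the theorem of \citet{BK}, a continuous positive definite function supported in $[-1,1]$ is the autocorrelation of a complex $L^2$-function supported in $[-1/2,1/2]$. Identifying $\mathbb C$ with $\R^2$, we obtain $\psi\in L^2(\R;\R^2)$ with this support and $\kappa(t)=\int\psi(t+x)\cdot\psi(x)\,dx$.

\begin{lemma}\label{lem:rep}
Let $Y$ be of type (G). There is a function $w>0$ on $(0,\infty)$ with
\begin{equation}\label{eq:w}
w(s')\le C(s'/s)^{2H}w(s)\quad(s\le s'),\qquad v(t)=2\int_0^\infty\{\kappa(0)-\kappa(t/s)\}\,w(s)\,\frac{ds}s .
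\end{equation}
Let $\mathbb W$ be an $\R^2$-valued white noise on $\R\times(0,\infty)$ with control measure $s^{-2}w(s)\,dx\,ds$. Then $Y$ has the law of
\begin{equation}\label{eq:rep}
Y_t=Y_*+\int\Big\{\psi\Big(\frac{t-x}s\Big)-\iota\,\psi\Big(\frac{-x}s\Big)\Big\}\cdot\mathbb W(dx,ds).
\end{equation}
In the stationary case $\iota=0$ and $Y_*$ is an independent, possibly degenerate, normal variable. Otherwise $\iota=1$ and $Y_*=0$.
\end{lemma}

\begin{proof}
For some measure $\Pi$ we have $g(t):=v'(t)/t=\int t^{2H-2}e^{-at}\,\Pi(da)$. This function is completely monotone and vanishes at infinity, so $g(t)=-\frac12\int_t^\infty(s-t)^2g'''(s)\,ds$. Put $w(s)=-s^5g'''(s)/4$. Since $\kappa(0)-\kappa(t/s)=s^{-4}\int_0^tx(s-x)_+^2\,dx$, the integral expression in \eqref{eq:w} equals $\int_0^txg(x)\,dx=v(t)$.

Differentiation gives $w(s)=s^{2H}\int q(as)e^{-as}\,\Pi(da)$, where $q$ is a cubic polynomial with positive coefficients depending only on $H$. The function $q(x)e^{-x}$ is positive, continuous and eventually decreasing on $[0,\infty)$. Hence $q(x')e^{-x'}\le Cq(x)e^{-x}$ for $x\le x'$, which gives the inequality in \eqref{eq:w}.

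The increments of \eqref{eq:rep} have variance $v$. In the stationary case the covariance of $Y$ decreases to a limit, which is the mass of the spectral measure at zero. We take this limit as the variance of $Y_*$.
\end{proof}

The next lemma says that, at most scales, the paths of the factor on two blocks on opposite sides of $p$ are partly interchangeable. We identify a set of indices with the closure of the union of its windows $((i-1)r,ir]$, and write $\ell_k=2^kr$.

\begin{lemma}\label{lem:exch}
Suppose that Condition~\ref{cond:Y} holds. For every $A>0$ there is $c_*\in(0,1)$, depending only on $A$ and the structural constants, with the following property. Let $r\ge1$ and $p\in\N$, and let $S$ be a finite set of nonnegative multiples of five with $B_k^{-26}(p)\subset\N$ for $k\in S$. Define the zones by \eqref{eq:zones}, and let $Y^{k,\pm}$ be the path of $Y$ on $B_k^{\pm25}(p)$, shifted in time to $[0,\ell_k]$. Then $Y$ can be realised together with a $\sigma$-field $\mathcal G$ and events $E_k\in\mathcal G$, $k\in S$, such that:
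\begin{enumerate}
\item[(i)] the path of $Y$ outside the zones is $\mathcal G$-measurable;
\item[(ii)] given $\mathcal G$, the $2|S|$ paths $Y^{k,\pm}$ are independent, and on $E_k$ the conditional laws of $Y^{k,-}$ and $Y^{k,+}$ are at total variation distance at most $1-c_*$;
\item[(iii)] $\Prob\big(\bigcap_{k\in S'}E_k^c\big)\le e^{-A|S'|}$ for all $S'\subset S$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one component. Indeed, for independent components we join the $\sigma$-fields and intersect the events $E_k$. The constants $c_*$ then multiply, and $A$ decreases by at most $\log d$.

\smallskip\noindent\textit{Type (M).}
Let $\mathcal G$ be generated by the path outside the interiors of the zones. By the Markov property the $Y^{k,\pm}$ are conditionally independent. Write $\ell=\ell_k$, let $\Prob_x$ be the law of the path on $[0,\ell]$ started at $x$, and put $\Lambda=\int\Prob_x\,dx$. If $Y$ takes the values $y_1,y_2$ at the ends of a zone, then the middle third $\omega$ of the path on this zone has the conditional $\Lambda$-density
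\[
p_\ell(y_1,\omega_0)\,p_\ell(\omega_\ell,y_2)\big/p_{3\ell}(y_1,y_2).
\]
Let $d_k$ be the diameter of the set of values of $Y$ at the four ends of $Z_k^-$ and $Z_k^+$, let $y$ be one of these values, and put $E_k=\{d_k\le R\sqrt\ell\}$. The set of paths
\[
\big\{|\omega_0-y|\le\sqrt\ell,\ |\omega_\ell-\omega_0|\le2\Gamma\sqrt\ell\big\}
\]
has $\Lambda$-measure at least $c\ell^{d'/2}$. On $E_k$, both conditional densities are at least $\gamma(R+1+2\Gamma)^2\Gamma^{-1}\ell^{-d'/2}$ on this set. This proves (ii).

For (iii), arrange the ends of the zones with scales in $S'$ in increasing order. Assign each interval between consecutive ends to the smallest $k\in S'$ for which it lies in the convex hull of $Z_k^-\cup Z_k^+$. At most four intervals are assigned to $k$, and their lengths lie in $[1,53\ell_k]$. Let $\Sigma$ be the sum, over all intervals, of the modulus of the increment of $Y$ divided by the square root of the length. By the Markov property $\Exp e^{\Sigma/\Gamma}\le16^{|S'|}$. Now $d_k$ is at most the sum of the moduli of the increments assigned to scales $j\le k$, and $\sqrt{\ell_j/\ell_k}=2^{-(k-j)/2}$. Hence $\sum_{k\in S'}d_k/\sqrt{\ell_k}\le C\Sigma$. The probability in (iii) is thus at most $(16e^{-cR})^{|S'|}$, and we take $R$ large.

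\smallskip\noindent\textit{Type (G).}
Realise $Y$ by \eqref{eq:rep} and put
\[
\mathcal N_k^\pm=\big\{(x,s):s\le\ell_k,\ \dist(x,B_k^{\pm25}(p))\le s/2\big\}.
\]
For $(x,s)\in\mathcal N_k^\pm$, the function $t\mapsto\psi((t-x)/s)$ is supported in $Z_k^\pm$. In particular, these sets are disjoint and do not contribute to the term with $\iota$. Let $\mathcal G$ be generated by $Y_*$ and the noise outside all $\mathcal N_k^\pm$. Then (i) holds.

Write $Y=F^k+G^k$ with $F_t^k=\int_{s\le\ell_k}\psi((t-x)/s)\cdot\mathbb W(dx,ds)$. On $B_k^{\pm25}(p)$, the stationary process $F^k$ depends only on the noise in $\mathcal N_k^\pm$. On $Z_k^\pm$, the process $G^k$ is $\mathcal G$-measurable. So, given $\mathcal G$, the $Y^{k,\pm}$ are independent, and the two laws at scale $k$ are translates of each other.

Write $\ell=\ell_k$, and let $t_k$ be the left end of $B_k^{-25}(p)$. Fix a smooth function $\vartheta$ which equals one on $[0,1]$ and is supported in $[-1,2]$. Define
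\[
h_k(t)=w(\ell)^{-1/2}\vartheta(t)\big\{G^k_{t_k+\ell(t+50)}-G^k_{t_k+\ell t}\big\},\qquad
\|h\|_*^2=\int|\hat h(\xi)|^2(1+|\xi|)^{1+2H}d\xi,
\]
and $E_k=\{\|h_k\|_*\le R\}\in\mathcal G$. After time is rescaled by $\ell$ and space by $w(\ell)^{1/2}$, the translation between the two laws is the restriction of $h_k$ to $[0,1]$. By \eqref{eq:kappa} and \eqref{eq:w}, the covariance of the rescaled process $F^k$ has Fourier transform
\[
\int_0^1\hat\kappa(s\xi)\frac{w(\ell s)}{w(\ell)}\,ds\ge c\int_0^{1\wedge|\xi|^{-1}}s^{2H}ds\ge c(1+|\xi|)^{-1-2H}.
\]
Hence the Cameron--Martin norm of $h_k$ is at most $C\|h_k\|_*$. A Gaussian law and its translate by an element of Cameron--Martin norm $a$ are at distance $2\Phi(a/2)-1$, where $\Phi$ is the standard normal distribution function. This proves (ii).

For (iii), write $h_k=\sum_{j\ge k}h_{k,j}$, where $h_{k,j}$ is the contribution of the noise with $\ell_j<s\le\ell_{j+1}$. Each $h_{k,j}$ is $\vartheta$ times a stationary process. If this process has spectral density $\varsigma$, then
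\[
\Exp\|h_{k,j}\|_*^2=\iint|\hat\vartheta(\xi'-\xi)|^2(1+|\xi'|)^{1+2H}\varsigma(\xi)\,d\xi\,d\xi'\le C\int(1+|\xi|)^{1+2H}\varsigma(\xi)\,d\xi .
\]
Using \eqref{eq:kappa} and \eqref{eq:w} to bound $\varsigma$, we obtain
\[
\Exp\|h_{k,j}\|_*^2\le C\int_{2^{j-k}}^{2^{j-k+1}}s^{2H}\int\frac{(1\wedge\xi^2)(1+|\xi|)^{1+2H}}{(1+s|\xi|)^4}\,d\xi\,ds\le C2^{-(2-2H)(j-k)},
\]
because the inner integral is at most $Cs^{-3}$ when $H<1$.

The variables $\Xi_j=\sum_{k\in S',\,k\le j}\|h_{k,j}\|_*$ are independent. They satisfy $\Exp\Xi_j\le C$ and $\sum_j\Exp\Xi_j\le C|S'|$. Each is a norm of a centred Gaussian vector, so Gaussian concentration gives
\[
\Exp e^{\Xi_j}\le\exp\big\{\Exp\Xi_j+\tfrac\pi4(\Exp\Xi_j)^2\big\}\le e^{C\Exp\Xi_j}.
\]
Since $\sum_{k\in S'}\|h_k\|_*\le\sum_j\Xi_j$, the probability in (iii) is at most $e^{(C-R)|S'|}$. Again we take $R$ large.
\end{proof}

The following lemma serves as a substitute for stationarity.

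\begin{lemma}\label{lem:shift}
Suppose that Condition~\ref{cond:Y} holds. For every $\eta>0$ there is $C_\eta$ such that, for all $t\ge1$, all $t'\in[t,2t]$ and all measurable sets $A$ of paths,
\[
\Prob\big((Y_{t+s})_{0\le s\le t}\in A\big)\le C_\eta\,\Prob\big((Y_{t'+s})_{0\le s\le t}\in A\big)+\eta .
\]
\end{lemma}

\begin{proof}
The assertion means that, after removal of mass at most $\eta$, the first law is dominated by a multiple of the second. This property passes to finite products, so we treat one component.

For type (M), condition on $Y_0=x$. We have $p_t(x,y)\le\Gamma2^{d'/2}\gamma(R)^{-1}p_{t'}(x,y)$ for $|y-x|\le R\sqrt t$, and the remaining $y$ have probability at most $2e^{-R/\Gamma}$. The Markov property gives the claim.

For a stationary process there is nothing to prove. It remains to consider \eqref{eq:rep} with $\iota=1$. The noise in $\{s\le t/2,\ |x|\le s/2\}$ adds one and the same normal variable to the values of $Y$ at all times from $t$ on. Its variance is $v_0=\kappa(0)\int_0^{t/2}w(s)\,ds/s$. By \eqref{eq:w} we have $v_0\ge c\,w(t/2)$, and
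\[
v(2t)\le Cv_0+Ct^2\int_{t/2}^\infty w(s)s^{-3}ds\le Cv_0 .
\]
The law of $Z=(Y_{t'+s}-Y_{t'})_{s\le t}$ does not depend on $t'\in[t,2t]$. Given $Z$, the variable $Y_{t'}$ is normal. Its conditional variance lies in $[v_0,Cv_0]$, and its conditional mean $a_{t'}(Z)$ satisfies $\Exp a_{t'}(Z)^2\le Cv_0$. On the set where $|y|$, $|a_t(Z)|$ and $|a_{t'}(Z)|$ are at most $R\sqrt{v_0}$, the ratio of the conditional densities of $Y_t$ and $Y_{t'}$ at $y$ is bounded in terms of $R$. Under the first law, the complement of this set has probability at most $C/R^2$.
\end{proof}

The last lemma shows that the oscillations of block maxima are summable over all scales.

\begin{lemma}\label{lem:osc}
Suppose that Condition~\ref{cond:Y} holds. Let $(u_i)$ be given by \eqref{eq:u}, with $r\ge1$ and $0\le f\le\Gamma$. For $p\in\N$ put $\omega_k=\max_{|i|,|j|\le25}|M_k^i-M_k^j|$. For every $\eta>0$ there is $C_\eta$, not depending on $f$, $r$ or $p$, such that
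\[
\Prob\Big(\sum_{k:\,104\cdot2^k\le p}\omega_k>C_\eta\Big)\le\eta .
\]
\end{lemma}

\begin{proof}
We may assume $p\ge104$. Put $q=\lfloor3p/4\rfloor$. All blocks involved lie in $\{q+1,\dots,2q\}$. For $0\le h<q$, let $\omega_k(h)$ be $\omega_k$ computed on the same blocks from the shifted sequence $(u_{i+h})_i$, and let $\Sigma_h=\sum_k\omega_k(h)$. The function
\[
\Psi(l)=\frac1q\sum_{h=0}^{q-1}\max_{0\le i<l}u_{p+h+i}
\]
is nondecreasing and takes values in $[0,\Gamma]$. If $B$ is an interval of $l$ integers whose left end is within distance $a$ of $p$, then $q^{-1}\sum_hM(B+h)$ differs from $\Psi(l)$ by at most $a\Gamma/q$.

Let $B^*$ be the union of the $51$ blocks of scale $k$. Then $\omega_k\le\sum_{|j|\le25}\{M(B^*)-M_k^j\}$, and $B^*$ has fewer than $2^{k+6}$ elements. Consequently
\[
\frac1q\sum_{h=0}^{q-1}\omega_k(h)\le51\big\{\Psi(2^{k+6})-\Psi(2^k)+52\cdot2^k\Gamma/q\big\}.
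\]
On summing over $k$ the differences telescope, and we obtain $q^{-1}\sum_h\Sigma_h\le408\,\Gamma$ for every path. Now apply Lemma~\ref{lem:shift} with $t=qr$, $t'=(q+h)r$ and $\eta/2$, and average over $h$. This gives
\[
\Prob(\Sigma_0>x)\le\frac{C_{\eta/2}}q\sum_{h=0}^{q-1}\Prob(\Sigma_h>x)+\frac\eta2\le\frac{408\,\Gamma\,C_{\eta/2}}x+\frac\eta2 ,
\]
where $C_{\eta/2}$ is the constant of that lemma. Taking $x$ large proves the claim.
\end{proof}

\end{document}
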